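# Multi-Step Distributional Reinforcement Learning under Sharp Stepsize Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (DistrRL) estimates the law of the return of an agent. In control, its standard categorical algorithm may fail to converge when several policies are optimal. Achab et al. (2023) restore almost sure convergence, under the Robbins–Monro conditions, by keeping the randomness of the first transition only. In this paper, we extend their theorem to any number $m\le\infty$ of transitions, so that the full return is covered and ties are still allowed. We also replace square-summability of the stepsizes by the condition $\sum_n\beta_n^*/n<\infty$ on their decreasing rearrangement, and we prove that this condition cannot be relaxed for data-dependent stepsizes. For nonincreasing stepsizes, the exact condition is $\beta_n\log n\to0$. Finally, we give a computable error bound and the exact almost sure order of the error for polynomial stepsizes. For $m=1$, all results concern the original algorithm, unchanged.

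## 1 Introduction

An agent in reinforcement learning (RL) learns from sampled transitions of an unknown environment. It may assess a given policy (*evaluation*) or look for the best one (*control*). TD(0) and Q-learning solve these tasks for the expected return. In the tabular case they converge almost surely, even when the visited states and the stepsizes depend on past data (Tsitsiklis, 1994). DistrRL (Bellemare et al., 2017) aims at the whole law of the return. Control then becomes harder, since two optimal policies have the same expected return but may have different return distributions.

**Related work.** Rowland et al. (2018) proved that categorical DistrRL (CDRL) converges in control if the optimal policy is unique. Achab et al. (2023, Theorem 4.1) removed uniqueness for a *one-step* algorithm, which averages out everything after the first transition. They left the case of several steps open. Both theorems assume square-summable stepsizes and give no rate. Minimax rates are now known for categorical methods (Peng et al., 2024; Kaya & Hashemi, 2026), but they concern evaluation.

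The closest work on ties is that of Jhaveri et al. (2025). They obtain convergent return distributions by sending two entropy-regularization temperatures to zero at different speeds. We borrow their target, the policy that is uniform over optimal actions, and the principle that action selection should sharpen more slowly than the values converge. In our setting the speed of the values is random and not known in advance. We also borrow the stacking of horizons from De Asis et al. (2020).

For *deterministic* stepsizes and bounded noise, square-summability can classically be relaxed to
$$\textstyle\sum_n e^{-\lambda/\beta_n}<\infty\quad\text{for all }\lambda>0\tag{1}$$
(Benaïm, 1999; Kushner & Yin, 2003). For a nonincreasing sequence, this means $\beta_n\log n\to0$. Lauand & Meyn (2024) and Nguyen et al. (2026) treat prescribed schedules under other noise models.

For stepsizes $t^{-\omega}$ with $1/2<\omega<1$, Liu et al. (2026) prove almost sure squared-error rates of any exponent below $2\omega-1$, for general contractive recursions with Markovian noise. Our squared-error order $t^{-\omega}\log t$ is the one familiar from smooth stochastic approximation (Pelletier, 1998). Time-uniform bounds for prescribed schedules appear in Chandak et al. (2022).

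Two questions remain. Must the randomness of later steps be given up to obtain convergence? And which data-dependent stepsizes guarantee convergence?

**Contributions.** We answer both questions.

- We define an $m$-step categorical algorithm for every $m\in\{1,2,\dots,\infty\}$. It converges almost surely in evaluation and control, for any grid and any set of optimal policies.
- We find the sharp replacement for square-summability. In particular, condition (1) is *not* sufficient for data-dependent stepsizes. To our knowledge, this is new even for Q-learning.
- We give a time-uniform error bound that does not depend on the number of atoms, and matching almost sure upper and lower rates.

Section 2 gives the background, Section 3 the operators, and Section 4 the algorithm and the main theorems. Section 5 contains examples. All proofs are in the appendices.

**Notations.** We write $\mathbb I$ for indicators and $\delta_z$ for the Dirac mass at $z$. The image of a measure $\nu$ under $z\mapsto r+\gamma z$ is $f_{r,\gamma\#}\nu$. The distance $W_1$ between two laws is the $L^1$ distance between their cumulative distribution functions, or equivalently the least value of $\mathbb E|Z-Z'|$ over couplings. It is jointly convex and bounds the difference of the means. For two collections of laws, $\overline W_1$ is the largest entrywise $W_1$ distance.

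## 2 Background on distributional reinforcement learning

### 2.1 Markov decision process

We fix a Markov decision process (MDP) with finite spaces $\mathcal X$ and $\mathcal A$ and discount $\gamma\in[0,1)$. There are $d=|\mathcal X||\mathcal A|$ pairs $s=(x,a)$. From $s$, the next state $y$ has law $P(\cdot|s)$ and the reward is $r(s,y)$. To treat both tasks together, put
$$(\mathsf VQ)(x)=\begin{cases}\sum_a\pi(a|x)Q(x,a)&\text{for the evaluation of a policy }\pi,\\ \max_aQ(x,a)&\text{for control.}\end{cases}$$
The map $\mathsf V$ is nonexpansive in $\|\cdot\|_\infty$. Let $Q^\circ$ be the unique solution of
$$Q(s)=\sum_yP(y|s)\big[r(s,y)+\gamma(\mathsf VQ)(y)\big],$$
and let $V^\circ=\mathsf VQ^\circ$. Thus $Q^\circ$ is $Q^\pi$ in evaluation and $Q^*$ in control.

### 2.2 The distributional Bellman operator

For a policy $\sigma$, the operator of Bellemare et al. (2017) is
$$(\mathcal T^\sigma\mu)(s)=\sum_{y,a}P(y|s)\,\sigma(a|y)\,f_{r(s,y),\gamma\#}\mu(y,a).$$

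**Projected operators.** Fix a grid $z_1<\dots<z_K$ with width $D=z_K-z_1$ and largest spacing $h$. Let $\operatorname{clip}(z)$ be the point of $[z_1,z_K]$ nearest to $z$. The Cramér projection $\Pi_{\mathcal C}\delta_z$ is the law with mean $\operatorname{clip}(z)$ carried by two consecutive grid points. It is extended to all laws by linearity. We will refer to the following condition, although our main theorems do not need it:
$$r(s,y)+\gamma z\in[z_1,z_K]\quad\text{for all }s,y\text{ and all }z\in[z_1,z_K].\tag{2}$$

### 2.3 Instability of distributional control

After a transition $(s,y)$, CDRL mixes its estimate $\eta(s)$ with $\Pi_{\mathcal C}f_{r(s,y),\gamma\#}\eta(y,a^*)$, where $a^*$ maximizes the mean of $\eta(y,\cdot)$. No rule for breaking exact ties can make this method converge in general.

**Proposition 2.1 (Divergence of CDRL).** There are an MDP and a grid satisfying (2) on which CDRL, with cyclic updates and stepsize $1/n$ in the $n$-th cycle, almost surely has no limit. This holds for every tie-breaking rule.

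## 3 Multi-step distributional operators

### 3.1 Formal definitions

Fix $m\in\{1,2,\dots,\infty\}$. The set of *layers* is $\mathcal L=\{1,\dots,m\}$ if $m<\infty$, and $\mathcal L=\{1,\infty\}$ otherwise. We use the convention $\infty-1=\infty$. A *stack* $\eta=(\eta^\ell(s))_{\ell\in\mathcal L,s}$ is a collection of laws on the grid, and $Q_\eta(s)$ is the mean of $\eta^1(s)$.

**Definition 3.1 (Projected $m$-step operator).** For a policy $\sigma$, define the targets
$$G^1_\sigma(\eta;s,y)=\Pi_{\mathcal C}\,\delta_{r(s,y)+\gamma(\mathsf VQ_\eta)(y)},$$
$$G^\ell_\sigma(\eta;s,y)=\sum_a\sigma(a|y)\,\Pi_{\mathcal C}f_{r(s,y),\gamma\#}\eta^{\ell-1}(y,a)\qquad(\ell>1).$$
The operator $\mathscr H_\sigma$ is given by $(\mathscr H_\sigma\eta)^\ell(s)=\sum_yP(y|s)G^\ell_\sigma(\eta;s,y)$.

The first layer depends neither on $\sigma$ nor on the other layers. It is the projected one-step operator of Achab et al. (2023).

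### 3.2 Main properties

**Proposition 3.1 (Contractivity).** For every policy $\sigma$, the operator $\mathscr H_\sigma$ is a $\gamma$-contraction in $\overline W_1$.

We now define the limit of our algorithm. By Banach's theorem, there is a unique $\bar Q$ such that
$$\bar Q(s)=\sum_yP(y|s)\operatorname{clip}\big(r(s,y)+\gamma\bar V(y)\big),\qquad\text{where }\bar V=\mathsf V\bar Q.\tag{3}$$
In evaluation, let $\bar\pi=\pi$. In control, let $\bar\pi(\cdot|x)$ be uniform on $\arg\max_a\bar Q(x,a)$. Let $\bar\eta$ be the unique fixed point of $\mathscr H_{\bar\pi}$.

**Proposition 3.2 (Fixed points).**

(i) We have $\bar\eta^1(s)=\sum_yP(y|s)\Pi_{\mathcal C}\delta_{r(s,y)+\gamma\bar V(y)}$, and this law has mean $\bar Q(s)$.

(ii) If $r(s,y)+\gamma V^\circ(y)\in[z_1,z_K]$ for all $s,y$, then $\bar Q=Q^\circ$. Hence $\bar\eta^1$ is the limit found by Achab et al. (2023), and in control $\bar\pi$ is optimal.

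(iii) Let $\mu^\ell(s)$ be the law of
$$\sum_{t<\ell}\gamma^tr(X_t,A_t,X_{t+1})+\gamma^\ell V^\circ(X_\ell)$$
when $(X_0,A_0)=s$ and $\bar\pi$ is followed afterwards. For $\ell=\infty$ the last term is omitted. If (2) holds, then so does the hypothesis of (ii), and $\overline W_1(\bar\eta,\mu)\le h/(2(1-\gamma))$.

## 4 Multi-step DistrRL algorithms

### 4.1 Multi-step CDRL

Let $(\mathcal F_t)$ be a filtration, and let the initial stack $\eta_0$ be $\mathcal F_0$-measurable. The pair $s_t$ and the stepsize $\alpha_t\in[0,1]$ are arbitrary $\mathcal F_t$-measurable variables. The next state $y_t$ is $\mathcal F_{t+1}$-measurable and has law $P(\cdot|s_t)$ given $\mathcal F_t$. This covers simulators as well as single trajectories with adaptive exploration.

Write $\alpha_t(s)=\alpha_t\mathbb I\{s_t=s\}$. Let $n_t(s)$ be the number of visits to $s$ before time $t$, and let $\beta_n(s)$ be the stepsize used at the $n$-th visit.

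**A computable error radius.** A stepsize has *class* $k\ge0$ if it lies in $(2^{-k-1},2^{-k}]$. Let $N_{t,k}(s)$ count the times $u<t$ at which $\alpha_u(s)$ has class $k$. The weight of these updates in the current estimate is given by $w_{0,k}(s)=0$ and
$$w_{t+1,k}(s)=(1-\alpha_t(s))\,w_{t,k}(s)+\alpha_t(s)\,\mathbb I\{\alpha_t(s)\text{ has class }k\}.$$
Note that $\sum_kw_{t,k}(s)\le1$. Fix $\zeta\in(0,1)$ and set
$$L(k,n)=\log\frac{2d(k+1)^2(n+1)^3}{\zeta},\qquad b_t(s)=2\sum_{k\ge0}\sqrt{2^{-k}\,w_{t,k}(s)\,L(k,N_{t,k}(s))}.$$
Only the classes already used contribute to this sum. Starting from $\rho_0(s)=1$, define
$$e_t=\min\Big\{1,\ \max_s\big(\rho_t(s)+b_t(s)\big)\Big\},\qquad\rho_{t+1}(s)=(1-\alpha_t(s))\rho_t(s)+\alpha_t(s)\gamma e_t.\tag{4}$$
The radius $e_t$ is computed from past stepsizes. It requires no knowledge of action gaps or mixing times.

> **Algorithm 1: Tabular $m$-step categorical DistrRL (update at time $t$).**
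>
> 1. Set $Q_t=Q_{\eta_t}$ and compute $e_t$ from (4).
> 2. In evaluation, set $\pi_t=\pi$. In control, let $\pi_t(\cdot|x)$ be uniform on
> $$\{a:\ Q_t(x,a)\ge\max_{a'}Q_t(x,a')-2D\sqrt{e_t}\}.$$
> 3. Observe the transition $(s_t,y_t)$.
> 4. For every $\ell\in\mathcal L$, set $\eta^\ell_{t+1}(s_t)=(1-\alpha_t)\eta_t^\ell(s_t)+\alpha_tG^\ell_{\pi_t}(\eta_t;s_t,y_t)$. Leave the other pairs unchanged.

The policy $\pi_t$ enters only the targets and need not be used for acting. For $m=1$, neither $\pi_t$ nor $e_t$ affects the update, and we recover Algorithm 1 of Achab et al. (2023). For $m=\infty$, two layers are stored.

### 4.2 Convergence analysis

For a nonnegative sequence $(\beta_n)$ tending to zero, let $\beta^*_n$ be its $n$-th largest term.

**Assumption 4.1.** Almost surely, every pair $s$ satisfies $\sum_n\beta_n(s)=\infty$ and at least one of the following:

(a) $\beta_n(s)\to0$ and $\displaystyle\sum_{n\ge1}\beta_n^*(s)/n<\infty$;

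(b) $(\beta_n(s))_n$ is nonincreasing and $\beta_n(s)\log n\to0$.

By Hölder's inequality, (a) holds if $\sum_n\beta_n(s)^p<\infty$ for some $1<p<\infty$. The Robbins–Monro conditions are the case $p=2$. Put $\psi_t=\sqrt{t^{-\omega}\log t}$ for $0<\omega<1$.

**Theorem 4.1 (Convergence).** Run Algorithm 1 for evaluation or control, with any $m\le\infty$ and any grid.

(i) For any stepsizes and any sampling of the pairs, with probability at least $1-\zeta$,
$$\overline W_1(\eta^1_t,\bar\eta^1)\le De_t\quad\text{for all }t\ge0.$$

(ii) Under Assumption 4.1, almost surely, $\pi_t=\bar\pi$ for all large $t$, and
$$\overline W_1(\eta_t,\bar\eta)=O(e_t),\qquad e_t\xrightarrow{t\to\infty}0.$$

(iii) Suppose that $\beta_n(s)=n^{-\omega}$ and that, almost surely,
$$\liminf_{t\to\infty}\frac{n_t(s)-n_{\lfloor\theta t\rfloor}(s)}t>0\quad\text{for all }s\text{ and all }\theta\in(0,1).\tag{5}$$
Then $\overline W_1(\eta_t,\bar\eta)=O(\psi_t)$ almost surely.

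The constants in (ii) and (iii) are random and depend on the MDP. Condition (5) holds if the visit frequencies have positive limits, but it does not require them to converge. The theorem of Achab et al. (2023) is the convergence statement of (ii) for $m=1$, square-summable stepsizes and a grid as in Proposition 3.2(ii).

| Control | Rowland et al. (2018) | Achab et al. (2023) | Theorem 4.1 |
|---|---|---|---|
| Random transitions retained | all | one | any number, or all |
| Several optimal policies | no | yes | yes |
| Stepsizes, besides $\sum\beta_n=\infty$ | $\sum\beta_n^2<\infty$ | $\sum\beta_n^2<\infty$ | (a) or (b) |
| Rate | none | none | exact order $\psi_t$ |

*Table 1: Almost sure guarantees for categorical control.*

We next show that (a), (b) and the rate are all sharp. Call a pair $s$ *noisy* if $\operatorname{clip}(r(s,y)+\gamma\bar V(y))$ is not constant in $y$ on the support of $P(\cdot|s)$.

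**Theorem 4.2 (Sharpness).** Consider evaluation or control, in any MDP and on any grid for which some pair $s$ is noisy. Suppose that $s$ is almost surely visited infinitely often, and put $\Delta_t=\overline W_1(\eta^1_t,\bar\eta^1)$.

(i) Let $(c_n)$ be a nonincreasing sequence in $(0,1]$ with $c_n\to0$ and $\sum_nc_n/n=\infty$. Sample the pairs cyclically. There is a data-dependent stepsize rule such that, almost surely, every pair satisfies $\sum_n\beta_n=\infty$, $\beta_n\to0$ and $\beta_n^*\le c_n$ for all $n$, and yet $\limsup_t\Delta_t>0$.

(ii) If $(\beta_n(s))_n$ is nonincreasing, then $\limsup_t\Delta_t>0$ almost surely on the event $\{\limsup_n\beta_n(s)\log n>0\}$.

(iii) If $\beta_n(s)=n^{-\omega}$, then $\limsup_t\Delta_t/\psi_t>0$ almost surely.

By (i), condition (a) is the weakest sufficient one among all conditions on $(\beta_n^*)$ that are preserved when this sequence is decreased. These include every condition $\sum_n\varphi(\beta_n)<\infty$ with $\varphi$ nonnegative and nondecreasing. By (ii), if all pairs are noisy and the stepsizes are nonincreasing with infinite sum, then (b) is necessary and sufficient for convergence to $\bar\eta$.

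Under (2), no clipping occurs in the first layer, so in control $Q_t$ is exactly the Q-learning iterate. A wide enough grid satisfies (2) and contains any given initial values. The proof of Theorem 4.2 bounds $\|Q_t-\bar Q\|_\infty$ itself from below. Hence the same stepsize conditions and the same rate are sharp for ordinary Q-learning.

## 5 Examples

**Ties.** In the MDP of Appendix A, CDRL has no limit at the initial state. The one-step limit there is $\delta_0$, which shows no risk. For every $m\ge2$, layer $m$ of Algorithm 1 converges to $\frac14\delta_{-1/2}+\frac12\delta_0+\frac14\delta_{1/2}$. This is the exact law of the return under the uniform optimal policy.

**Stepsizes.** Every rule with infinite sum and $\beta_n^*=O((\log n)^{-1-\epsilon})$, for some $\epsilon>0$, satisfies (a). Now take
$$c_n=\frac1{\log(n+16)\,\log\log(n+16)}.$$
As a fixed schedule, $(c_n)$ gives convergence by (b). Yet Theorem 4.2(i) provides a rule with $\beta_n^*\le c_n$ for which convergence to $\bar\eta$ fails. That rule satisfies (1) almost surely.

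## 6 Conclusion

Categorical control can retain any number of random transitions and still converge in the presence of ties. It suffices to compare actions up to a tolerance computed from the stepsizes. The same computation leads to sharp stepsize conditions and to the exact order of the error in $t$. We do not claim an optimal dependence on $1/(1-\gamma)$. For evaluation with constant stepsizes, that dependence is settled by Kaya & Hashemi (2026). A variance-sensitive radius and function approximation are left for future work.

## A Proof of Proposition 2.1

Take $\gamma=1/2$, states $x_0,x_1,x_+,x_-$ and actions $a_1,a_2$. Both actions lead from $x_0$ to $x_1$, and $x_\pm$ are absorbing. At $x_1$, action $a_1$ leads to $x_+$. Action $a_2$ leads to $x_\pm$ with probability $1/2$ each and pays $\pm1$. All other rewards are zero. The grid consists of the multiples of $1/2$ in $[-2,2]$, so (2) holds. Start from $\delta_0$ everywhere, and update the pairs at $x_0$ last in each cycle.

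The estimates at $x_\pm$ and at $(x_1,a_1)$ remain $\delta_0$. After $n$ cycles, the estimate at $(x_1,a_2)$ is the empirical law of $n$ independent signs, whose sum we call $U_n$. The target at $x_0$ in cycle $n$ is therefore $\delta_0$ if $U_n<0$, and is carried by $\{\pm1/2\}$ if $U_n>0$.

Let $F_n^\pm=\frac1n\#\{j\le n:\pm U_j>0\}$. The estimate at $(x_0,a_1)$ is the average of its targets, so its mass $p_n$ at zero satisfies
$$F_n^-\le p_n\le1-F_n^+.$$
Each of $F_n^\pm$ converges in law to the arcsine distribution on $[0,1]$ (Erdős & Kac, 1947). Hence $\mathbb P(\limsup_nF_n^\pm\ge1-\epsilon)>0$ for every $\epsilon>0$. These events are invariant under finite permutations of the signs, so they have probability one by the Hewitt–Savage law. Thus $\liminf p_n=0$ and $\limsup p_n=1$ almost surely. ∎

## B Proofs of Propositions 3.1 and 3.2

We first record two properties of the projection. The law $\Pi_{\mathcal C}\delta_z$ is stochastically nondecreasing in $z$. For stochastically ordered laws, $W_1$ equals the difference of the means. Therefore
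$$W_1(\Pi_{\mathcal C}\delta_z,\Pi_{\mathcal C}\delta_{z'})=|\operatorname{clip}(z)-\operatorname{clip}(z')|\le|z-z'|,$$
which recovers Lemma A.1 of Achab et al. (2023). Integrating over an optimal coupling shows that $\Pi_{\mathcal C}$ is nonexpansive in $W_1$.

Next, for $z\in[z_j,z_{j+1}]$,
$$W_1(\Pi_{\mathcal C}\delta_z,\delta_z)=\frac{2(z-z_j)(z_{j+1}-z)}{z_{j+1}-z_j}\le\frac h2.$$
By convexity, $W_1(\Pi_{\mathcal C}\nu,\nu)\le h/2$ for every law $\nu$ on $[z_1,z_K]$.

**Proposition 3.1.** We have $\|\mathsf VQ_\eta-\mathsf VQ_{\eta'}\|_\infty\le\overline W_1(\eta,\eta')$, and $f_{r,\gamma\#}$ multiplies $W_1$ by $\gamma$. Nonexpansiveness and convexity then give, for every layer,
$$W_1\big(G_\sigma^\ell(\eta;s,y),G_\sigma^\ell(\eta';s,y)\big)\le\gamma\overline W_1(\eta,\eta').$$
Averaging over $y$ finishes the proof. ∎

**Proposition 3.2.** (i) Taking means in the first layer of $\bar\eta=\mathscr H_{\bar\pi}\bar\eta$ shows that $Q_{\bar\eta}$ solves (3). So $Q_{\bar\eta}=\bar Q$, and the formula follows.

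(ii) Under the hypothesis, $Q^\circ$ solves (3).

(iii) Condition (2) gives $(1-\gamma)z_1\le r\le(1-\gamma)z_K$. So $V^\circ$ takes values in $[z_1,z_K]$, the hypothesis of (ii) holds, and every $\mu^\ell(s)$ is carried by $[z_1,z_K]$. We have $\bar\eta^1=\Pi_{\mathcal C}\mu^1$. For $\ell>1$, we have $\bar\eta^\ell=\Pi_{\mathcal C}\mathcal T^{\bar\pi}\bar\eta^{\ell-1}$, and the Markov property gives $\mu^\ell=\mathcal T^{\bar\pi}\mu^{\ell-1}$. Hence
$$\overline W_1(\bar\eta,\mu)\le\overline W_1(\bar\eta,\Pi_{\mathcal C}\mu)+h/2\le\gamma\overline W_1(\bar\eta,\mu)+h/2.\qquad∎$$

## C Proof of Theorem 4.1

For a signed measure $\nu$ of total mass zero on the grid, let $F_\nu(z)=\nu((-\infty,z])$ and
$$\|\nu\|=\frac1D\int_{z_1}^{z_K}|F_\nu|,\qquad\|\nu\|_2=\Big(\frac1D\int_{z_1}^{z_K}F_\nu^2\Big)^{1/2}.$$
The second norm is Euclidean, and $\|\nu\|\le\|\nu\|_2$. For two laws on the grid, $W_1(\nu_1,\nu_2)=D\|\nu_1-\nu_2\|$ and $\|\nu_1-\nu_2\|_2\le1$.

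As in Tsitsiklis (1994), we separate the accumulated noise from the rest of the error. Put
$$\xi_t^\ell=G^\ell_{\pi_t}(\eta_t;s_t,y_t)-(\mathscr H_{\pi_t}\eta_t)^\ell(s_t).$$
Since $\eta_t$ and $\pi_t$ are $\mathcal F_t$-measurable, $\mathbb E[\xi_t^\ell|\mathcal F_t]=0$. Also $\|\xi_t^\ell\|_2\le1$. Define $Z_0=0$ and
$$Z^\ell_{t+1}(s)=(1-\alpha_t(s))Z_t^\ell(s)+\alpha_t(s)\xi_t^\ell,\qquad R_t=\eta_t-\bar\eta-Z_t.$$
We state three lemmas, deduce the theorem from them, and prove them afterwards.

**Lemma C.1.** Fix a layer $\ell$ and $C\ge1$. With probability at least $1-2^{1-C^2}\zeta$, we have $\|Z_t^\ell(s)\|\le Cb_t(s)$ for all $t$ and $s$.

**Lemma C.2.** Fix a sample path, a time $T$ and $C\ge1$. Suppose that, for all $\ell$, $s$ and $t\ge T$,
$$\|Z_t^\ell(s)\|\le Cb_t(s),\qquad\|R_T^\ell(s)\|\le C\rho_T(s),\qquad\mathscr H_{\pi_t}=\mathscr H_{\bar\pi}.$$
Then $\overline W_1(\eta_t,\bar\eta)\le CDe_t$ for all $t\ge T$.

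**Lemma C.3.** (i) If $\gamma>0$, then $\rho_t(s)>0$ for all $t,s$. (ii) Under Assumption 4.1, $e_t\to0$ almost surely. (iii) Under the hypotheses of Theorem 4.1(iii), $e_t=O(\psi_t)$ almost surely.

The first layer evolves as the algorithm with $m=1$, for which $\mathscr H_\sigma$ does not depend on $\sigma$. Moreover $\|R_0^\ell(s)\|\le1=\rho_0(s)$. Lemmas C.1 and C.2 with $C=1$ and $T=0$ thus give part (i).

We turn to part (ii). There are finitely many layers, so almost surely the bound of Lemma C.1 holds for all of them with some finite $C\ge1$. Lemma C.2, applied to the first layer, gives
$$\|Q_t-\bar Q\|_\infty\le CDe_t\quad\text{for all }t,$$
and $e_t\to0$ by Lemma C.3(ii).

In control, consider the gap $\max_{a'}Q_t(x,a')-Q_t(x,a)$. If $a$ maximizes $\bar Q(x,\cdot)$, this gap is at most $2CDe_t$, and hence at most $2D\sqrt{e_t}$ for large $t$. Otherwise the gap has a positive limit, while $2D\sqrt{e_t}\to0$. So $\pi_t=\bar\pi$ from some finite time $T$ on. In evaluation this holds with $T=0$.

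If $\gamma>0$, Lemma C.3(i) lets us enlarge $C$ until $\|R_T^\ell(s)\|\le C\rho_T(s)$ for all $\ell,s$. Lemma C.2 then applies to the whole stack. That lemma is pathwise, so $T$ need not be a stopping time. If $\gamma=0$, the operator $\mathscr H_\sigma$ does not depend on $\sigma$, and Lemma C.2 applies from time $0$. This proves (ii).

Part (iii) follows from (ii) and Lemma C.3(iii), since $\beta_n=n^{-\omega}$ satisfies Assumption 4.1. ∎

### C.1 Proof of Lemma C.1

We use the following inequality (Pinelis, 1994, Theorem 3.5). If $\chi_1,\dots,\chi_n$ are martingale differences in a Euclidean space with $\|\chi_j\|_2\le c$, then for all $x>0$,
$$\mathbb P\Big(\Big\|\sum_{j\le n}\chi_j\Big\|_2>c\sqrt{2nx}\Big)\le2e^{-x}.$$

Fix $s$ and $k$. Let $u_1<u_2<\cdots$ be the stopping times at which $\alpha_u(s)$ has class $k$, with $u_j=\infty$ if there are fewer than $j$ such times. Put $\chi_j=\alpha_{u_j}\xi^\ell_{u_j}$ if $u_j<\infty$, and $\chi_j=0$ otherwise. Then $\chi_j$ is $\mathcal F_{u_{j+1}}$-measurable, $\mathbb E[\chi_j|\mathcal F_{u_j}]=0$ and $\|\chi_j\|_2\le2^{-k}$. Consider the inequalities
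$$\Big\|\sum_{j=i}^n\chi_j\Big\|_2\le C2^{-k}\sqrt{2(n-i+1)L(k,n)},\qquad1\le i\le n.\tag{6}$$
Each fails with probability at most $2e^{-C^2L(k,n)}\le2^{1-C^2}\cdot2e^{-L(k,n)}$, because $L\ge\log2$. Summing over $s,k,n,i$ bounds the total failure probability by
$$2^{1-C^2}\zeta\sum_{k\ge0}\frac1{(k+1)^2}\sum_{n\ge1}\frac n{(n+1)^3}\le2^{1-C^2}\zeta,$$
since the two series are less than $1.65$ and $0.45$.

Assume that all the inequalities (6) hold, and fix $s$ and $t\ge1$. For $0\le q<t$, let $I_{q,k}$ be the set of times $u\in[q,t)$ at which $\alpha_u(s)$ has class $k$. Let $M_{q,k}=\sum_{u\in I_{q,k}}\alpha_u$, so that $|I_{q,k}|\le2^{k+1}M_{q,k}$. Then (6) with $n=N_{t,k}(s)$ gives
$$\Big\|\sum_{u\in I_{q,k}}\alpha_u\xi_u^\ell\Big\|_2\le2C\sqrt{2^{-k}M_{q,k}\,L(k,N_{t,k}(s))}.\tag{7}$$

The products $\Gamma_u=\prod_{v=u+1}^{t-1}(1-\alpha_v(s))$ are nondecreasing in $u$, and $\Gamma_{t-1}=1$. So $\lambda_0=\Gamma_0$ and $\lambda_q=\Gamma_q-\Gamma_{q-1}$, for $1\le q<t$, form a probability vector with $\Gamma_u=\sum_{q\le u}\lambda_q$. Unrolling the recursions for $Z$ and $w$ gives
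$$Z_t^\ell(s)=\sum_k\sum_q\lambda_q\sum_{u\in I_{q,k}}\alpha_u\xi_u^\ell,\qquad w_{t,k}(s)=\sum_q\lambda_qM_{q,k}.$$
By concavity, $\sum_q\lambda_q\sqrt{M_{q,k}}\le\sqrt{w_{t,k}(s)}$. Together with (7), this yields $\|Z_t^\ell(s)\|_2\le Cb_t(s)$. ∎

### C.2 Proof of Lemma C.2

For $t\ge T$, the definitions give
$$R^\ell_{t+1}(s)=(1-\alpha_t(s))R_t^\ell(s)+\alpha_t(s)\big(\mathscr H_{\bar\pi}\eta_t-\mathscr H_{\bar\pi}\bar\eta\big)^\ell(s).$$
Suppose that $\|R_t^\ell(s)\|\le C\rho_t(s)$ for all $\ell,s$, as is the case at time $T$. Since $C\ge1$,
$$\overline W_1(\eta_t,\bar\eta)/D\le\min\Big\{1,\ C\max_s\big(\rho_t(s)+b_t(s)\big)\Big\}\le Ce_t.$$
By Proposition 3.1,
$$\|R^\ell_{t+1}(s)\|\le(1-\alpha_t(s))C\rho_t(s)+\alpha_t(s)\gamma Ce_t=C\rho_{t+1}(s).$$
The lemma follows by induction. ∎

### C.3 Proof of Lemma C.3

**(i)** If $b_t(s)=0$, then all earlier stepsizes at $s$ were zero, so $\rho_t(s)=1$. Hence $e_t>0$ for all $t$. The claim follows from (4) by induction.

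**(ii)** Fix a path satisfying Assumption 4.1 and a pair $s$, which we omit from the notation. We first show that $b_t\to0$.

Since $\beta_n\to0$, class $k$ is used a finite number $N_k$ of times. Since $\sum_n\beta_n=\infty$, it follows that $w_{t,k}\to0$ for each $k$. Put $\epsilon_k=2^{-k}L(k,N_k)$. Then, for every $J$,
$$\limsup_tb_t\le2\limsup_t\sum_{k\ge J}\sqrt{\epsilon_kw_{t,k}}.\tag{8}$$

*Case (a).* If $n\le N_k$, then $\beta_n^*>2^{-k-1}$. Therefore
$$\sum_k2^{-k-1}\log(1+N_k)\le\sum_k2^{-k-1}\sum_{n\le N_k}\frac1n\le\sum_n\frac1n\sum_{k:\,2^{-k-1}<\beta_n^*}2^{-k-1}\le2\sum_n\frac{\beta_n^*}n.$$
So $\sum_k\epsilon_k<\infty$. By Cauchy–Schwarz, the sum in (8) is at most $(\sum_{k\ge J}\epsilon_k)^{1/2}$, which tends to zero as $J\to\infty$.

*Case (b).* If class $k$ is used and its last use is at visit $n$, then $2^{-k}\log(1+N_k)\le2\beta_n\log(1+n)$. Hence $\epsilon_k\to0$. Call class $k$ *light* if $N_k\le2^k$, and *heavy* otherwise. Light classes satisfy $\epsilon_k=O((k+1)2^{-k})$, so their values $\sqrt{\epsilon_k}$ are summable.

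The stepsizes of a heavy class sum to more than $1/2$. By monotonicity, the classes are used one after another. At time $t$, number the heavy classes already started as $i=0,1,\dots$, from the most recent backwards. Class number $i$ has been followed by at least $i-1$ completed heavy classes, so its weight is at most $e^{-(i-1)/2}$. Since $\sum_{i\ge0}e^{-(i-1)/4}<6$, the sum in (8) is at most
$$\sum_{k\ge J,\ k\text{ light}}\sqrt{\epsilon_k}+6\sup_{k\ge J}\sqrt{\epsilon_k}.$$
This again tends to zero as $J\to\infty$.

Thus $b_t(s)\to0$ for every $s$. Let $e_\infty=\limsup_te_t\le1$. From (4) and $\sum_t\alpha_t(s)=\infty$ we get $\limsup_t\rho_t(s)\le\gamma e_\infty$. Hence $e_\infty\le\gamma e_\infty$, and $e_\infty=0$.

**(iii)** Suppose that $s$ has been visited $n\ge2$ times. All classes used so far have $k\le\log_2n$, so $L=O(\log n)$ for each of them. The visits in $(n/2,n]$ involve at most two classes, both with $2^{-k}\le4n^{-\omega}$. Every other class has weight at most $\exp(-n^{1-\omega}/2)$. Hence $b_t(s)=O(\psi_n)$ with $n=n_t(s)$. By (5), $n_t(s)$ is of order $t$, so $b_t(s)=O(\psi_t)$.

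Choose $\theta\in(\gamma,1)$ and put $t'=\lfloor\theta t\rfloor$. Every stepsize used before time $t$ is at least $t^{-\omega}$, and $\rho_{t'}\le1$. Unrolling (4) gives
$$\rho_t(s)\le\exp\big(-(n_t(s)-n_{t'}(s))\,t^{-\omega}\big)+\gamma\max_{t'\le u<t}e_u.$$
The first term is $o(\psi_t)$ by (5). For large $t$, we also have $\psi_u\le\psi_t/\theta$ for all $u\in[t',t)$. So there is a finite $A$ such that, for all large $t$,
$$\frac{e_t}{\psi_t}\le A+\frac\gamma\theta\max_{t'\le u<t}\frac{e_u}{\psi_u}.$$
Since $\gamma/\theta<1$, induction shows that $e_t/\psi_t$ is bounded. ∎

## D Proof of Theorem 4.2

Let $t_n\ge n-1$ be the time of the $n$-th visit to $s$. Put $Y_n=y_{t_n}$ and $\beta_n=\beta_n(s)$. The $t_n$ are finite stopping times, so the $Y_n$ are independent with law $P(\cdot|s)$. Define
$$g(y)=\operatorname{clip}\big(r(s,y)+\gamma\bar V(y)\big)-\bar Q(s),\qquad E_t=\|Q_t-\bar Q\|_\infty\le\Delta_t.$$
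By (3), $g(Y_n)$ is centered. Since $s$ is noisy, its variance $v_0^2$ is positive. We can therefore fix a state $y^+$ with $g(y^+)>0$ and $p=P(y^+|s)\in(0,1)$.

Taking means in the update of the first layer gives
$$\big|Q_{t_{n+1}}(s)-Q_{t_n}(s)-\beta_ng(Y_n)\big|\le2\beta_nE_{t_n}.$$
Sum this over an interval of visits $I=\{i,\dots,j\}$, whose *mass* is $\beta(I)=\sum_{n\in I}\beta_n$. We obtain
$$\Big|\sum_{n\in I}\beta_ng(Y_n)\Big|\le2\big(1+\beta(I)\big)\sup_{t\ge i-1}E_t.\tag{9}$$

Call $I$ a *run* if $Y_n=y^+$ for all $n\in I$. If runs of mass at least $M>0$ start at arbitrarily late visits, then (9) gives
$$\limsup_tE_t\ge\frac{g(y^+)\,M}{2(1+M)}>0.\tag{10}$$

**(i)** At every pair other than $s$, use $c_n$ at the $n$-th visit. These stepsizes have infinite sum. For the pair $s$, fix an integer $B\ge2/p$ and give each *label* $j\ge1$ the stepsize $\kappa_j=c_{B^{j+1}}$. Since
$$\sum_{B^{j+1}\le n<B^{j+2}}\frac{c_n}n\le B\kappa_j,$$
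we have $\sum_j\kappa_j=\infty$. Partition the labels into consecutive finite intervals $J$ with $\sum_{j\in J}\kappa_j\ge1$.

The rule treats these intervals in turn, with one phase for each. In the phase of $J=\{j_0,\dots,j_1\}$, an *attempt* uses the labels $j_1,j_1-1,\dots,j_0$ at successive visits to $s$.

- If an outcome differs from $y^+$, the attempt ends, and a new one starts at the next visit.
- If all the outcomes of an attempt equal $y^+$, the phase *succeeds* and ends.
- If some label $j$ is about to be used for the $(B^j+1)$-th time, the phase is *abandoned*, and the next phase starts instead.

Each stepsize is chosen before the corresponding outcome is seen, and each phase is finite.

Consider a phase run without the abandonment clause. Given the past, each use of label $j$ leads to success in the current attempt with probability $p^{j-j_0+1}\ge p^j$. The number of uses of $j$ is therefore geometric, with mean at most $p^{-j}$. By Markov's inequality, the actual phase is abandoned with probability at most
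$$\sum_{j\in J}(pB)^{-j}\le\sum_{j\in J}2^{-j}.$$
By Borel–Cantelli, almost surely all but finitely many phases succeed. Each success is a run of mass at least $1$. So $\sum_n\beta_n=\infty$, and (10) applies.

It remains to check the size of the stepsizes. Each label is used finitely often, so $\beta_n\to0$. Listing the stepsizes by increasing label gives their decreasing rearrangement. If the $n$-th one has label $j$, then $n\le B+\dots+B^j\le B^{j+1}$. Hence $\beta_n^*=c_{B^{j+1}}\le c_n$.

**(ii)** We use runs of logarithmic length, as in Erdős & Rényi (1970). For large $n$, let
$$l_n=\Big\lfloor\frac{\log n}{2\log(1/p)}\Big\rfloor,\qquad\text{so that }p^{l_n}\ge n^{-1/2}.$$
Split the visits in $(n/2,n]$ into disjoint blocks of length $l_n$. The probability that none of them is a run is at most $(1-n^{-1/2})^{\lfloor n/(2l_n)\rfloor}$, which is summable in $n$. So almost surely such a run exists for all large $n$. By monotonicity, its mass is at least $\beta_nl_n$. On the stated event, $\limsup_n\beta_nl_n>0$, and (10) applies.

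**(iii)** Let $N$ range over large powers of two. The visits in $(N,2N]$ contain at least $N^{1-\omega}/4$ disjoint intervals $I$ of length $\lceil N^\omega\rceil$. Each has mass at most $2$. The sum $S_I=\sum_{n\in I}\beta_ng(Y_n)$ has variance $v_I^2\ge v_0^2N^{-\omega}/4$, and its terms are independent, centered and bounded by $DN^{-\omega}$.

By the Berry–Esseen theorem, the distribution function of $S_I/v_I$ is uniformly within $O(DN^{-\omega}/v_I)=O(N^{-\omega/2})$ of the standard normal one. Put $\vartheta=\min\{\omega,1-\omega\}/4$. The normal tail at $x$ exceeds $e^{-x^2}$ for large $x$. So, for large $N$,
$$\mathbb P\big(S_I>v_I\sqrt{\vartheta\log N}\big)\ge N^{-\vartheta}-O(N^{-\omega/2})\ge N^{-\vartheta}/2.$$
These events are independent over all the chosen intervals. Their probabilities have infinite sum, because $\vartheta<1-\omega$. Almost surely, infinitely many of them occur. By (9),
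$$\sup_{t\ge N}E_t\ge\frac{v_0\sqrt\vartheta}{12}\,\psi_N\quad\text{for infinitely many }N.$$
Since $\psi_t$ is eventually decreasing, $\limsup_tE_t/\psi_t\ge v_0\sqrt\vartheta/12>0$. ∎
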